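# ON DYNAMIC SCALING IN AN INTERIOR POINT METHOD FOR SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interior point method of Iusem and Kallio is known to converge when the scaling of the variables is eventually frozen, but in their code the scaling is recomputed from every iterate. We ask which scalings can be updated forever. Consider a continuously differentiable diagonal scaling which depends only on the iterate, with at least two variables for each player. We prove a dichotomy. Either the scaling is, up to a scalar factor, the inverse Hessian of a separable convex function, or the method fails, from an open set of starting points, on some strongly convex-concave problem. In the first case the associated flow has a Bregman distance as a Lyapunov function, and for flows the characterization is exact. We then treat the data-dependent rule actually used by Iusem and Kallio. For every choice of the parameters, it fails from an open set of starting points on a linear program with four variables, four constraints and unique primal and dual solutions. Both failures also occur if the scaling is refreshed only at bounded intervals.

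Keywords: Saddle point problems, linear programming, Bregman distances, variable metric methods, limit cycles.

AMS Classification numbers: 90C25, 90C05, 34C29.

## 1. Introduction

This paper deals with the scaling of variables in methods for saddle point problems. Let $L:\mathbf R^n\times\mathbf R^m\to\mathbf R$ be twice continuously differentiable, convex in $x$ and concave in $y$. One looks for $z^*=(x^*,y^*)\ge0$ such that

$$L(x^*,y)\le L(x^*,y^*)\le L(x,y^*)\qquad\text{for all }x\ge0,\ y\ge0.$$

We write $T=(\nabla_xL,-\nabla_yL)$. The choice $L(x,y)=c^\top x+b^\top y-y^\top Ax$ corresponds to the linear program

$$\min\ c^\top x\quad\text{s.t.}\quad Ax\ge b,\quad x\ge0. \tag{1}$$

The method of Iusem and Kallio [**8**], which builds on [**9**], evaluates the two components of $T$ at perturbed points, obtaining a vector $d^k$. It then leaves the iterate $z^k$ along the curve $\nabla g(z(t))=\nabla g(z^k)-td^k$, where $g$ is a Bregman function. The initial velocity is $-[\nabla^2g(z^k)]^{-1}d^k$, so a separable $g$ amounts to a diagonal scaling.

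Their linear programming code does more. At each iteration it changes the weights in $g$ so that the velocity becomes $-S(z^k)d^k$, where the diagonal matrix $S(z)$ is built from the reference quantities of Kallio and Salo [**10**]. They point out that their theory requires the weights to be frozen, and report that freezing them increased the iteration count considerably.

This raises the question of which scalings $S(z)$ can be updated to the end. There is reason for optimism, since every iteration still reduces the distance to every solution, measured with the weights of that iteration.

The usual convergence results for variable metrics do not answer the question. They require the metrics to vary monotonically up to summable errors, as in [**4**] and, for Bregman distances, [**14**]. Adaptive methods such as [**6**] enforce this by damping the updates, while solvers for (1) also adapt their scalings heuristically ([**2**], [**12**]). More is known about the flow

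$$\dot z=-S(z)T(z). \tag{2}$$

Alvarez, Bolte and Brahic [**1**] showed that Hessian metrics are exactly those for which all the fields $z\mapsto z-z^*$ are gradients. Mertikopoulos and Sandholm [**13**] proved convergence for Hessian metrics in strictly monotone population games. Hofbauer and Sandholm [**7**] gave an example of cycling in a monotone game, for a different class of dynamics, when an integrability condition is dropped. These works identify when the standard proof applies. To our knowledge, it has not been shown that convergence itself forces a Bregman structure.

We prove such a converse in Section 3, for continuously differentiable diagonal scalings which do not depend on $L$, with $n,m\ge2$. Unless

$$S_r(z)=\kappa(z)\,\varphi_r(z_r)\qquad(1\le r\le n+m) \tag{3}$$

for some positive functions $\kappa,\varphi_r$, both the flow and the method fail on some strongly convex-concave problem. The mechanism is that of a swing: one pair of variables modulates the scaling of another pair at twice the natural frequency of the latter. Section 4 gives some consequences, and shows that the characterization is false for nondiagonal scalings.

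The rule in [**8**] depends on $A$, and is meant only for bilinear $L$, so it needs a separate argument. In Section 5 we show that it fails on an explicit family of $4\times4$ linear programs.

## 2. Scalings and the rescaled method

Let $\Omega$ be the interior of $\mathbf R^{n+m}_+$. A *scaling* is a continuously differentiable map $S$ from $\Omega$ to the diagonal matrices with positive diagonal entries $S_r$. It is *of Bregman type* if (3) holds with positive continuous $\kappa$ and $\varphi_r$. Equivalently, $S=\kappa[\nabla^2g]^{-1}$, where $g(z)=\sum_rg_r(z_r)$ and $g_r''=1/\varphi_r$.

The *rescaled method* is the method of [**8**, Sections 3 and 5] with a weighted entropy, whose weights are computed at a recent iterate.

**Step 0: Initialization.** Fix $\lambda,\mu>0$, $0<\gamma\le\beta<1$, an integer $N\ge0$, and $z^0\in\Omega$.

**Step 1: Scaling.** Take $k'$ with $\max\{0,k-N\}\le k'\le k$, and let

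$$D_k(w,z)=\sum_r\frac{z_r^{k'}}{S_r(z^{k'})}\Big[w_r\log\frac{w_r}{z_r}+z_r-w_r\Big].$$

Denote its primal and dual parts by $D_k^X$ and $D_k^Y$.

**Step 2: Perturbation.** Define $w^k=(\xi^k,\eta^k)$ by

$$\xi^k=\operatorname*{argmin}_{u\ge0}\Big\{L(u,y^k)+\tfrac1\lambda D_k^X(u,x^k)\Big\},\qquad \eta^k=\operatorname*{argmax}_{v\ge0}\Big\{L(x^k,v)-\tfrac1\mu D_k^Y(v,y^k)\Big\}.$$

Let $\sigma_k=L(x^k,\eta^k)-L(\xi^k,y^k)$, and stop if it vanishes.

**Step 3: Direction.** Let $d^k=(\nabla_xL(x^k,\eta^k),-\nabla_yL(\xi^k,y^k))$, and $z(t)_r=z^k_r\exp\big(-tS_r(z^{k'})d^k_r/z_r^{k'}\big)$.

**Step 4: Update.** Let $z^{k+1}=z(\tau_k)$, where $\tau_k>0$ is any number with

$$(1-\beta)\tau_k\sigma_k\le D_k(z^k,z(\tau_k))\le(1-\gamma)\tau_k\sigma_k. \tag{4}$$

The experiments in [**8**] use $\lambda=\mu=0.5$, $\gamma=0.3$, $\beta=0.7$ and $N=0$. It is shown there that these steps are well defined whenever a saddle point exists. Suppose that, instead of following Step 1, one keeps $D_k$ fixed from some iteration on. Then [**8**, Theorem 2] gives convergence from every starting point, provided that $L$ is bilinear or that all solutions are strictly complementary. Every problem constructed below has a unique solution, which lies in $\Omega$, so that theorem applies to it.

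We need a local description of one iteration. Let $S^k$ be the diagonal matrix with entries $S_r(z^{k'})z^k_r/z^{k'}_r$. In estimates, $c$ and $C$ stand for positive constants which may change from line to line.

**Proposition 1.** *Let $Z\subset\Omega$ be compact, let $z^k,z^{k'}\in Z$, and let $T$ have Lipschitz constant at most $C_0$ on a fixed neighborhood of $Z$. If $e=\|T(z^k)\|$ is positive and small enough, then*

*i) $\|w^k-z^k\|=O(e)$, $\|d^k\|=O(e)$, $\sigma_k\ge ce^2$ and $c\le\tau_k\le C$;*

*ii) $z^{k+1}=z^k-\tau_kS^kd^k+O(e^2)$;*

*iii) $\tau_k^2\langle d^k,S^kd^k\rangle\le2(1-\gamma)\tau_k\sigma_k+O(e^3)$.*

*The constants and the threshold for $e$ depend only on $Z$, its neighborhood, $C_0$, the parameters, and positive upper and lower bounds for the $S_r$ on $Z$.*

**Proof:** We omit the index $k$, except in $S^k$. Comparing $w$ with the candidate $z$ in Step 2, and using convexity and concavity, we get

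$$c\min\{\|w-z\|,\|w-z\|^2\}\le\tfrac1\lambda D^X(\xi,x)+\tfrac1\mu D^Y(\eta,y)\le\sigma\le\langle T(z),z-w\rangle\le e\|w-z\|.$$

For small $e$ this gives $\|w-z\|=O(e)$, and hence $\sigma=O(e^2)$ and $\|d\|=O(e)$. Comparing $w$ with $z-tT(z)$, for a small constant $t$, gives $\sigma\ge te^2-Ct^2e^2\ge ce^2$. Also

$$\sigma=[L(x,\eta)-L(\xi,\eta)]+[L(\xi,\eta)-L(\xi,y)]\le\langle d,z-w\rangle, \tag{5}$$

so $\|d\|\ge ce$. For $t$ in any fixed bounded interval, Taylor's theorem yields

$$z(t)=z-tS^kd+O(t^2e^2),\qquad D(z,z(t))=\tfrac12t^2\langle d,S^kd\rangle+O(t^3e^3). \tag{6}$$

The function $D(z,z(t))$ is convex in $t$ and vanishes at $0$, so its quotient by $t$ is nondecreasing. Both $\sigma$ and $\langle d,S^kd\rangle$ lie between $ce^2$ and $Ce^2$. Therefore (4) and (6) confine $\tau$ to a fixed interval $[c,C]$. Items (ii) and (iii) now follow from (4) and (6). □

Let $F$ be a continuously differentiable vector field on an open set, with flow $\Phi_t$ and a distinguished zero $\zeta^*$.

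**Definition.** A *trap* is a nonempty compact set $K$, not containing $\zeta^*$, such that $\Phi_{\bar t}$ is defined on $K$ and maps $K$ into its interior, for some $\bar t>0$.

The set $\bigcup_{0\le t\le\bar t}\Phi_t(K)$ is then compact and forward invariant, and misses $\zeta^*$. We denote by $K'$ a compact neighborhood of it, within the domain of $F$, which also misses $\zeta^*$. It is a standard fact that traps survive discretization (see, e.g., [**3**]). We use the following form.

**Proposition 2.** *Given $K$ and $K'$, there exists $\theta>0$ with the following property. Suppose that $\zeta^0\in K$ and that, whenever $\zeta^0,\dots,\zeta^k\in K'$,*

$$\|\zeta^{k+1}-\zeta^k-h_kF(\zeta^k)\|\le\theta h_k\quad\text{for some }h_k\in[0,\theta].$$

*Then $\zeta^k\in K'$ for all $k$.*

**Proof:** Let $t_k=h_0+\dots+h_{k-1}$ and $\Delta_k=\|\zeta^k-\Phi_{t_k}(\zeta^0)\|$. Since $F$ is bounded and Lipschitz continuous on $K'$, we have $\Delta_{k+1}\le(1+Ch_k)\Delta_k+C\theta h_k$ as long as the sequence has stayed in $K'$. Hence $\Delta_k\le C\theta$ while $t_k\le\bar t+1$. For small $\theta$ this keeps the sequence in $K'$ during that time. It also places $\zeta^k$ in $K$ at the first $k$ with $t_k\ge\bar t$, if there is one, and we repeat the argument from that point. □

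## 3. A characterization of scalings of Bregman type

We call $L$ *strongly convex-concave* if $T$ is strongly monotone. The distinguished zero of (2) is always the saddle point.

**Proposition 3.** *Let $n,m\ge2$. Suppose that $\partial_r\log(S_j/S_i)$ vanishes identically for every primal index $j$, every dual index $i$ and every $r\notin\{i,j\}$. Then $S$ is of Bregman type.*

**Proof:** The function $u_{ji}=\log(S_j/S_i)$ depends only on $(z_j,z_i)$. For a primal $j'\ne j$ and a dual $i'\ne i$ we have

$$u_{ji}-u_{ji'}=u_{j'i}-u_{j'i'}.$$

The right side does not involve $z_j$, so $\partial_ju_{ji}=\partial_ju_{ji'}$. This derivative is therefore a function $\psi_j(z_j)$ of $z_j$ alone, and is the same for all $i$. Similarly $\partial_iu_{ji}=-\psi_i(z_i)$.

Define $\varphi_r$ by $(\log\varphi_r)'=\psi_r$ and $\varphi_r(1)=S_r(1,\dots,1)$. Then $\log(S_j/\varphi_j)-\log(S_i/\varphi_i)$ has zero gradient and vanishes at $(1,\dots,1)$. Thus all the quotients $S_r/\varphi_r$ coincide. □

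**Theorem 1.** *Let $n,m\ge2$ and let $S$ be a scaling.*

*i) Suppose that $S$ is of Bregman type, and that $L$ is strongly convex-concave with saddle point $z^*\in\Omega$. Then every trajectory of (2) which stays in a compact subset of $\Omega$ converges to $z^*$.*

*ii) Suppose that $S$ is not of Bregman type. Then there are a matrix $A$ and strongly convex polynomials $f,h$ of degree four such that*

$$L(x,y)=f(x)+y^\top Ax-h(y) \tag{7}$$

*has its unique saddle point in $\Omega$, and (2) has a trap.*

**Proof:** Item (i) is the usual argument. The Bregman distance

$$V(z)=\sum_r\int_{z_r^*}^{z_r}\frac{t-z_r^*}{\varphi_r(t)}\,dt$$

satisfies $\dot V=-\kappa(z)\langle T(z),z-z^*\rangle\le-cV$ on any compact subset of $\Omega$.

We turn to (ii). By Proposition 3, after renumbering, there is $z^*\in\Omega$ at which $\log(S_{x_1}/S_{y_1})$ has a nonzero derivative with respect to $x_2$ or $y_2$. Assume first that $n=m=2$. We will choose positive numbers $R,\nu,\rho$, in this order.

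*The problem.* Introduce coordinates $u,v\in\mathbf R^2$ by

$$x_r=x_r^*+\rho R\sqrt{S_{x_r}(z^*)}\,u_r,\qquad y_r=y_r^*+\rho R\sqrt{S_{y_r}(z^*)}\,v_r.$$

For $p\in\mathbf R$ let

$$f_p(u)=u_1^2(1+\nu pu_2+\nu^2p^2u_2^2)+u_1^4+\nu(u_2^2+u_2^4).$$

Its second derivatives satisfy

$$\partial_{11}f_p\ge\tfrac32+12u_1^2,\qquad\partial_{22}f_p\ge\nu(2+12u_2^2),\qquad(\partial_{12}f_p)^2\le4\nu^2p^2u_1^2(2+8\nu^2p^2u_2^2).$$

For small $\nu$ the last quantity is at most $\frac14\partial_{11}f_p\,\partial_{22}f_p$, so $f_p$ is strongly convex. With $p,q$ to be specified, set

$$L=\rho^2R^2\big[-u_1v_1-2u_2v_2+\rho f_p(u)-\rho f_q(v)\big].$$

This function has the form (7), and its saddle point is $z^*$.

*The averaged field.* Let $\zeta_r=u_r+\mathrm iv_r$. As $\rho\to0$, uniformly for bounded $\zeta$,

$$\frac{S_{x_r}(z)}{S_{x_r}(z^*)}=1+\rho X_r(\zeta)+o(\rho),\qquad\frac{S_{y_r}(z)}{S_{y_r}(z^*)}=1+\rho Y_r(\zeta)+o(\rho),$$

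where $X_r,Y_r$ are real linear forms proportional to $R$. Thus (2) becomes

$$\dot\zeta_r=-\mathrm ir\zeta_r+\rho F_r(\zeta)+o(\rho)\qquad(r=1,2), \tag{8}$$

with

$$F_r=-\tfrac{\mathrm ir}2(X_r+Y_r)\zeta_r+\tfrac{\mathrm ir}2(X_r-Y_r)\bar\zeta_r-\partial_rf_p(u)-\mathrm i\,\partial_rf_q(v).$$

For $\rho=0$ the flow is the rotation $\mathcal R_t\zeta=(e^{-\mathrm it}\zeta_1,e^{-2\mathrm it}\zeta_2)$. Following the classical averaging method [**15**], consider

$$\hat F=\frac1{2\pi}\int_0^{2\pi}\mathcal R_{-t}\circ F\circ\mathcal R_t\,dt.$$

Give $\zeta_r$ the weight $r$ and $\bar\zeta_r$ the weight $-r$. Then $\hat F_r$ consists of the monomials of $F_r$ with total weight $r$.

A linear form contains only the weights $\pm1,\pm2$. Hence the terms involving $X_r,Y_r$ contribute nothing to $\hat F_2$, and contribute a single monomial $\chi\bar\zeta_1\zeta_2$ to $\hat F_1$, where

$$\chi=\tfrac{\mathrm i}4(\partial_{u_2}-\mathrm i\,\partial_{v_2})(X_1-Y_1).$$

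By the choice of $z^*$ we have $\chi\ne0$. Choose $R$ so that $|\chi|=8$, and define $p,q$ by $p+\mathrm iq=-2\chi$.

Observe that $4(u_r^3+\mathrm iv_r^3)=3|\zeta_r|^2\zeta_r+\bar\zeta_r^3$, and that the part of weight 2 of $pu_1^2+\mathrm iqv_1^2$ is $\frac14(p-\mathrm iq)\zeta_1^2$. It follows that, on bounded sets,

$$\hat F_1=\chi\bar\zeta_1\zeta_2-(2+3|\zeta_1|^2)\zeta_1+O(\nu),$$

$$\hat F_2=\nu\big[\tfrac12\bar\chi\zeta_1^2-(2+3|\zeta_2|^2)\zeta_2\big]+O(\nu^2).$$

*The trap.* Define

$$U(\zeta)=\sum_{r=1}^2\big(|\zeta_r|^2+\tfrac34|\zeta_r|^4\big)-\tfrac12\operatorname{Re}(\chi\bar\zeta_1^2\zeta_2).$$

With $\nabla_r=\partial_{u_r}+\mathrm i\partial_{v_r}$, the formulae above read $\hat F_1=-\nabla_1U+O(\nu)$ and $\hat F_2=-\nu\nabla_2U+O(\nu^2)$. Consequently, for $\nu\le1$,

$$\langle\nabla U,\hat F\rangle\le-\tfrac12|\nabla_1U|^2-\nu|\nabla_2U|^2+O(\nu^2)\le-\tfrac\nu2\|\nabla U\|^2+O(\nu^2). \tag{9}$$

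The polynomial $U$ is coercive, invariant under $\mathcal R_t$ and independent of $\nu$. It vanishes at $0$, and takes the value $\frac72-4=-\frac12$ at a suitable point with $|\zeta_1|=|\zeta_2|=1$. By Sard's theorem it has a regular value $U_0\in(-\frac12,0)$. Fix $\nu$ so small that $f_p,f_q$ are strongly convex and the right side of (9) is negative on $\{U=U_0\}$.

Let $\phi=\langle\nabla U,F\rangle$ and

$$W(\zeta)=\frac1{2\pi}\int_0^{2\pi}t\,\phi(\mathcal R_t\zeta)\,dt.$$

By invariance of $U$, the mean of $\phi$ along the rotation is $\langle\nabla U,\hat F\rangle$. Integration by parts then shows that the derivative of $W$ along the rotation is $\phi-\langle\nabla U,\hat F\rangle$. Hence, along (8),

$$\frac d{dt}(U-\rho W)=\rho\langle\nabla U,\hat F\rangle+o(\rho). \tag{10}$$

Take a closed ball $\mathcal B$ containing $\{U\le0\}$ in its interior, and let $K=\{\zeta\in\mathcal B:U-\rho W\le U_0\}$. For small $\rho$, the ball corresponds to a subset of $\Omega$, and $K$ is nonempty, lies in the interior of $\mathcal B$ and misses $0$. Moreover, (10) is negative at every point of $\mathcal B$ where $U-\rho W=U_0$. So $K$ is a trap.

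For general $n,m$, introduce the remaining coordinates in the same way, and add $\sum_{r\ge3}u_r^2$ to $f_p$ and $\sum_{r\ge3}v_r^2$ to $f_q$. Each new coordinate strictly decreases in modulus along (2) unless it is zero. By continuity, the strict decrease of $U-\rho W$ at the level $U_0$ persists when the new coordinates are small. Thus the product of $K$ with a small cube is a trap. □

**Theorem 2.** *Let $n,m\ge2$, and let $S$ be a scaling which is not of Bregman type. Take $L$ and the trap $K$ from Theorem 1(ii). For any parameters $\lambda,\mu,\gamma,\beta,N$ and all sufficiently small $\alpha>0$, every sequence generated by the rescaled method for $\alpha L$, with $z^0\in K$, is infinite and stays at a positive distance from the unique saddle point.*

**Proof:** Let $T$ be the operator of $L$, which has no zero in $K'$. Suppose that $z^0,\dots,z^k\in K'$. Proposition 1 applies with $e=O(\alpha)$. All steps taken so far have length $O(\alpha)$, so $S^k=S(z^k)+o(1)$ as $\alpha\to0$. Since $\alpha T$ has Lipschitz constant $O(\alpha)$ near $K'$, we also have $d^k=\alpha T(z^k)+O(\alpha^2)$. Hence

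$$z^{k+1}=z^k+\alpha\tau_k\big[-S(z^k)T(z^k)+o(1)\big],\qquad c\le\tau_k\le C,$$

uniformly in $k$. The result follows from Proposition 2. □

We do not claim that the rescaled method converges for every $S$ of Bregman type. Such a scaling, however, needs no reweighting. If the corresponding $g$ satisfies conditions B1–B5 of [**8**], then the original method with this fixed $g$ already leaves $z^k$ in the direction $-S(z^k)d^k$, and is covered by the theory in [**8**].

## 4. Particular scalings

**Example 1.** Let $S_{x_j}=\vartheta(z)$ and $S_{y_i}=1/\vartheta(z)$, so that only the balance between primal and dual steps is adapted. If (3) holds, then $\vartheta^2$ depends only on $(x_1,y_1)$, and also only on $(x_2,y_2)$. Thus Theorem 2 applies to every nonconstant continuously differentiable $\vartheta>0$, however close to a constant. Rules based on the history of the iteration, such as the one in [**2**], are not of this form.

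Many rules use the absolute values $|A|$ of the entries of the coupling matrix, besides the iterate. Theorem 2 can be transferred to them by duplicating the variables.

**Corollary 1.** *Let $n,m\ge2$. Consider a rule which assigns a scaling $S(\cdot\,;|A|)$ to each $2m\times2n$ matrix without zero entries. Assume that it is jointly continuous and commutes with permutations of rows and of columns. For a positive $m\times n$ matrix $B$, let $\hat S(x,y)$ be the scaling given to one copy of the variables at the point $(x,x,y,y)$, for the matrix with four blocks equal to $B$. If some such $\hat S$ is not of Bregman type then, for any parameters, the rescaled method with this rule fails to converge, from some starting point, on a strongly convex-concave problem of the form (7).*

**Proof:** Take $f,A,h$ from Theorem 1(ii) for $\hat S$. Consider the problem with separable part $\alpha[f(x)+f(x')-h(y)-h(y')]$ and coupling matrix

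$$\begin{pmatrix}\frac\alpha2A+B&\frac\alpha2A-B\\ \frac\alpha2A-B&\frac\alpha2A+B\end{pmatrix}.$$

By symmetry the iteration preserves $x=x'$, $y=y'$. On this subspace it is the rescaled method for $\alpha L$, with $\sigma_k$ and $D_k$ both doubled. Its scaling tends to $\hat S$, uniformly on compact sets, as $\alpha\to0$. This is all that the proof of Theorem 2 uses. □

The next example shows that Theorem 1 does not extend to nondiagonal matrices.

**Example 2.** Let $S=H^{-1}$, where

$$\langle v,H(z)v\rangle=\|v\|^2+(x_1v_2-x_2v_1)^2$$

and $v_1,v_2$ are the components of $v$ along $x_1,x_2$. This expression does not change when $z$ moves in the direction $v$; that is, $H$ is a Killing tensor. Differentiating $H\dot z=-T(z)$ therefore gives

$$\frac d{dt}\langle\dot z,H\dot z\rangle=-2\langle\dot z,\nabla T(z)\dot z\rangle.$$

For strongly monotone $T$, it follows that $T(z)\to0$ along every trajectory contained in a compact set. So the conclusion of Theorem 1(i) holds.

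Yet no positive multiple $\kappa(z)H(z)$ is a Hessian $\nabla^2g$. The mixed block would vanish, so that $g=g_X(x)+g_Y(y)$, and the two diagonal blocks would force $\kappa$ to be constant. But $\partial H_{11}/\partial x_2=2x_2$, whereas $\partial H_{12}/\partial x_1=-x_2$.

## 5. An application to linear programming

We now consider the rule of [**8**, Section 6] for problem (1). It starts from the reference quantities

$$\epsilon_i=\sum_j|a_{ij}|x_j,\qquad\delta_j=\sum_i|a_{ij}|y_i,$$

each of which is raised to one tenth of an average of such quantities if it falls below that level. Let $\bar a_i$ and $\bar a_j$ be the means of the nonzero numbers $|a_{ij}|/(\epsilon_i\delta_j)$ in row $i$ and in column $j$. The row and column factors are $1/(\epsilon_i\sqrt{\bar a_i})$ and $1/(\delta_j\sqrt{\bar a_j})$, and the entries of $S$ are their squares. If row $i$ has $n_i$ nonzeros and column $j$ has $m_j$, this means

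$$\frac1{S_{y_i}}=\frac{\epsilon_i}{n_i}\sum_j\frac{|a_{ij}|}{\delta_j},\qquad\frac1{S_{x_j}}=\frac{\delta_j}{m_j}\sum_i\frac{|a_{ij}|}{\epsilon_i}. \tag{11}$$

For $\omega$ near 2 and small $\alpha>0$, take

$$A=\begin{pmatrix}1&0&0&0\\-1&1-\alpha&-1&0\\0&1&-1&-1\\0&0&0&1\end{pmatrix},\qquad b=\begin{pmatrix}1\\-1-\alpha\\-\omega\\\omega\end{pmatrix},\qquad c=\begin{pmatrix}0\\7-3\alpha\\-7\\4\end{pmatrix}. \tag{12}$$

The positive vectors $x^*=(1,1,1,\omega)$ and $y^*=(3,3,4,8)$ satisfy $Ax^*=b$ and $A^\top y^*=c$. Since $\det A=\alpha$, complementary slackness shows that they are the unique primal and dual solutions.

Near $z^*$ we have $\epsilon\approx(1,3,4,2)$ and $\delta\approx(6,7,7,12)$. So the safeguards are inactive on a closed ball $Z\subset\Omega$ around $z^*$, whether the average is taken over rows, columns or both.

**Theorem 3.** *Fix $\omega>2$ sufficiently close to 2, and any parameters $\lambda,\mu,\gamma,\beta,N$. There exist a nonempty open set $\mathcal U\subset\Omega$ and $\alpha_0>0$ with the following property. For $0<\alpha<\alpha_0$, every sequence generated from $z^0\in\mathcal U$ by the rescaled method with rule (11), applied to (12), is infinite and stays at a positive distance from $z^*$.*

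The idea is that for $\alpha=0$ the solutions near $z^*$ fill a piece of a plane. For small $\alpha$ the iterates approach this plane quickly, and then drift along it, following a vector field which has a trap.

For $\alpha=0$, the kernels of $A$ and $A^\top$ are spanned by $p=\frac12(0,1,1,0)$ and $q=\frac12(1,1,-1,-1)$. Let $E$ be the $8\times2$ matrix with columns $(p,0)$ and $(0,q)$, and let $\Pi=\{z^*+E(s,t)\}$. Let $H(z)$ be the inverse of the scaling (11) for $\alpha=0$. On $\Pi$ the corresponding reference quantities are

$$\epsilon=(1,\ 3+s,\ 2+\omega+s,\ \omega),\qquad\delta=(6+t,\ 7,\ 7,\ 12-t).$$

Substitution in (11) gives $E^\top HE=\frac14\operatorname{diag}(h_1,h_2)$, where

$$h_1(s)=\frac7{3+s}+\frac7{2+\omega+s},\qquad h_2(s,t)=\frac{P(t)+sQ(t)}3,$$

$$P(t)=\frac6{6+t}+\frac{4\omega+2}{12-t}+\frac{10+2\omega}7,\qquad Q(t)=\frac1{6+t}+\frac1{12-t}+\frac47.$$

**Proposition 4.** *Given a neighborhood of the origin, if $\omega>2$ is sufficiently close to 2 then the restriction to that neighborhood of the field*

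$$F(s,t)=\big(-t/h_1(s),\ s/h_2(s,t)\big) \tag{13}$$

*has a trap.*

**Proof:** The linearization at the origin is a center, so nearby trajectories turn counterclockwise around it. Let $\mathcal P_\omega$ be the return map on a short segment of the positive $s$-axis. It is increasing, and continuous in $\omega$. We compare the upper and lower half-planes, as in Filippov's treatment of the Liénard equation [**5**].

Let $l=Q/P$ and $\Psi(t)=\int_0^tt'P(t')\,dt'$. For small $\psi\ge0$, let $t_-(\psi)\le0\le t_+(\psi)$ solve $\Psi(t)=\psi$, and put $l_\pm(\psi)=l(t_\pm(\psi))$. In the two half-planes, $\psi=\Psi(t)$ satisfies

$$\frac{d\psi}{ds}=G(s,l_\pm(\psi)),\qquad G(s,l)=-\frac{3sh_1(s)}{1+sl}.$$

Note that $G$ is strictly increasing in $l$ when $s\ne0$.

Consider the arc of trajectory in the closed lower half-plane through $(s,t_-(\psi))$, and let $I(s,\psi)$ be the value of $\Psi$ where it crosses $s=0$. The function $I$ is continuous, and for $\psi>0$ it is smooth with $\partial_\psi I>0$. Since trajectories do not cross, $I(s,0)$ is strictly increasing for $s>0$.

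Along a trajectory, $I(s,\Psi(t))$ is constant in the lower half-plane. In the upper half-plane, where $s$ decreases with time,

$$\frac{dI}{ds}=\partial_\psi I\,\big[G(s,l_+)-G(s,l_-)\big].$$

Hence $\mathcal P_\omega(s)<s$ for small $s>0$ if $l_+>l_-$ for small $\psi>0$. Likewise, $\mathcal P_\omega(s)>s$ for small $s>0$ if $l_+<l_-$ for small $\psi>0$.

For $\omega=2$, direct computation gives

$$l(t)=\frac3{14}-\frac{t^2}{7(276+16t-2t^2)},\qquad\Psi(t)=\frac{23}{12}t^2\Big(1-\frac{7t}{414}+O(t^2)\Big),$$

and therefore

$$l(t)=\frac3{14}-\frac{\Psi(t)}{3703}\Big(1-\frac{17t}{414}+O(t^2)\Big).$$

Thus $l_+>l_-$, and we can fix an arbitrarily small $s_2>0$ with $\mathcal P_2(s_2)<s_2$. This inequality persists for $\omega$ near 2.

On the other hand, $Q(0)=\frac{23}{28}$ and $Q'(0)=-\frac1{48}$, which leads to

$$l'(0)=-\frac{\omega-2}{28P(0)^2}.$$

For $\omega>2$ we therefore have $l_+<l_-$ near $0$, and there is $s_1\in(0,s_2)$ with $\mathcal P_\omega(s_1)>s_1$.

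So $\mathcal P_\omega$ maps $[s_1,s_2]$ into its interior, and the successive images decrease to an invariant interval, possibly a point. The trajectories through that interval form a compact invariant set $\Lambda$ which misses the origin. The points whose forward trajectory meets the segment $(s_1,s_2)$ form an open set containing $\Lambda$. Any compact neighborhood of $\Lambda$ in this open set is attracted uniformly to $\Lambda$, and hence is a trap. □

**Proof of Theorem 3:** Take a trap $K$ for (13), with $z^*+EK'$ in the interior of $Z$. For $z\in Z$ define

$$\pi(z)=(E^\top H(z)E)^{-1}E^\top H(z)(z-z^*).$$

Then $z^*+E\pi(z)$ is the point of $\Pi$ nearest to $z$ in the norm given by $H(z)$. Let $\Delta(z)$ be the corresponding distance. All constants below are independent of $\alpha$.

We have $T(z)=M(z-z^*)$, where $M=M_0+O(\alpha)$, both matrices are skew-symmetric, and the kernel of $M_0$ is the range of $E$. Hence, on $Z$,

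$$c\Delta(z)-C\alpha\le\|T(z)\|\le C(\Delta(z)+\alpha). \tag{14}$$

Since $L$ is bilinear, $d^k=T(w^k)$ and (5) is an equality.

Let $\theta>0$ be small, and $\alpha\le\theta$. We show by induction that

$$z^j\in Z,\qquad\pi(z^j)\in K',\qquad\Delta(z^j)\le\theta \tag{15}$$

for all $j$. This suffices, because $\pi(z^*)=0\notin K'$. Assume (15) for $j\le k$. By Proposition 1 and (14), the steps up to $z^{k+1}$ have length $O(\theta)$. In particular $z^{k+1}\in Z$, and $S^k=H(z^k)^{-1}+O(\theta)$.

*Motion towards the plane.* Write $\Delta=\Delta(z^k)$ and $z'=z^*+E\pi(z^k)$. By Proposition 1(ii),

$$\Delta(z^{k+1})^2\le\Delta^2-2\tau_k\langle d^k,z^k-z'\rangle+\tau_k^2\langle d^k,S^kd^k\rangle+O\big(\theta(\Delta+\alpha)^2\big).$$

The error term includes the change from $H(z^k)$ to $H(z^{k+1})$. Since $M$ is skew-symmetric and $T(z')=O(\alpha)$,

$$\langle d^k,z^k-z'\rangle=\sigma_k+\langle T(z'),w^k-z'\rangle=\sigma_k+O\big(\alpha(\Delta+\alpha)\big).$$

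Together with Proposition 1(iii), this gives

$$\Delta(z^{k+1})^2\le\Delta^2-2\gamma\tau_k\sigma_k+O\big(\alpha(\Delta+\alpha)+\theta(\Delta+\alpha)^2\big).$$

By Proposition 1(i) and (14), $\tau_k\sigma_k\ge c\Delta^2-C\alpha^2$. Fixing $\theta$ small enough, we obtain $\Delta(z^{k+1})^2\le\rho^2\Delta^2+C\alpha^2$ for a constant $\rho\in(0,1)$. The same holds at the earlier steps. Hence

$$\Delta(z^{k+1})\le\rho^{k+1}\Delta(z^0)+C\alpha,\qquad\|z^{k+1}-z^k\|\le C\big(\rho^k\Delta(z^0)+\alpha\big). \tag{16}$$

Let $\mathcal U$ be an open ball of small radius $r$, centered at a point $z^*+E\zeta$ with $\zeta$ interior to $K$. For small $r$ and $\alpha$, (15) holds for $j=0$, and (16) gives $\Delta(z^{k+1})\le\theta$.

Let $k_0=N+\lceil\log\alpha/\log\rho\rceil$. By (16), the total displacement up to iteration $k_0$ is $O(r+\alpha\log(1/\alpha))$. So, for small $r$ and $\alpha$, we have $\pi(z^{k+1})\in K$ whenever $k+1\le k_0$.

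*Motion along the plane.* Let $k\ge k_0$. By (16), $\Delta(z^k)=O(\alpha)$, and the current step and the $N$ preceding ones have length $O(\alpha)$. Therefore

$$z^{k+1}-z^k=-\tau_kH(z^k)^{-1}d^k+O(\alpha^2).$$

At points of $\Pi$ the Jacobian of $\pi$ is $(E^\top HE)^{-1}E^\top H$. At $z^k$ the same formula holds up to $O(\alpha)$. It follows that

$$\pi(z^{k+1})-\pi(z^k)=-\tau_k(E^\top H(z')E)^{-1}E^\top d^k+O(\alpha^2).$$

Now $E^\top M=O(\alpha)$ and $w^k-z'=O(\alpha)$. Writing $\pi(z^k)=(s,t)$, we get from (12) that

$$E^\top d^k=E^\top ME(s,t)+O(\alpha^2)=\tfrac\alpha4(t,-s)+O(\alpha^2).$$

Consequently

$$\pi(z^{k+1})=\pi(z^k)+\alpha\tau_k\big[F(\pi(z^k))+O(\alpha)\big],\qquad c\le\tau_k\le C,$$

with $F$ given by (13). For small $\alpha$, Proposition 2, applied from $\pi(z^{k_0})\in K$, yields $\pi(z^{k+1})\in K'$. This completes the induction. □

The experiments in [**8**] start with all variables equal to one. This does not avoid the failure.

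**Corollary 2.** *For any parameters, there is a $4\times4$ problem (1) with unique primal and dual solutions on which the rescaled method with rule (11), started at $z^0=(1,\dots,1)$, stays at a positive distance from the solution.*

**Proof:** Take $(\bar x,\bar y)\in\mathcal U$, and replace $a_{ij},b_i,c_j$ in (12) by $\bar y_ia_{ij}\bar x_j$, $\bar y_ib_i$, $c_j\bar x_j$. This change of units sends $(\bar x,\bar y)$ to $(1,\dots,1)$. By (11), the iteration commutes with it as long as the safeguards are inactive. On the image of $Z$ the new reference quantities are close to $(3,9,16,16)$ and $(6,7,7,24)$. So the safeguards are inactive there, provided that $Z$ was chosen small enough. □

The matrix in (12) is nearly singular, and we have not estimated how small $\alpha$ must be. Theorem 3 is therefore compatible with the good performance reported in [**8**]. It shows that the convergence theorem of that paper cannot be extended to the code as it was run.
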